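\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bx}{\overline{x}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\bg}{\overline{g}}
\newcommand{\bD}{\overline{\Delta}}
\newcommand{\tD}{\tilde{\Delta}}
\newcommand{\bP}{\overline{\Psi}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\allowdisplaybreaks

\begin{document}
\title{One Step-Size Policy for Convex and Non-convex Stochastic Acceleration, and the Price of Not Knowing Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
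The Randomized Stochastic Accelerated Gradient (RSAG) method is run with aggressive step sizes on convex problems and with conservative ones on non-convex problems. Ghadimi and Lan asked whether the aggressive policy can serve for both. We show that it cannot when its coefficients are deterministic, and that it can when the momentum parameter is drawn at random. Under generalized smoothness and relaxed affine variance noise with parameters $A,B,C$, one policy gives, with high probability, the rate $\cO\big((1+B)/T+\sqrt{(A+C)/T}\big)$ for squared gradient norms. If the objective is convex, the same run has the accelerated rate $\cO\big((1+B)^2/T^2+A/T+\sqrt{C/T}\big)$. No clipping, restart, mini-batch or function value is used. We also determine what it costs not to know convexity. Consider all gradient methods that, with probability $1-\delta$, increase the function value gap by at most a constant factor on every $L_0$-smooth function. Their best worst-case convex rate from distance $R$ is $\Theta\big(L_0R^2\min\{T,\log(1/\delta)\}/T^2\big)$, and RSAG with random momentum attains it.
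\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{align}\label{problem}
\min_{x\in\mathbb{R}^d}f(x)=\E_{z\sim\mathcal{D}}[f_z(x;z)],
\end{align}
where only stochastic gradients of $f$ are available, and it is not known whether $f$ is convex.

Stochastic Gradient Descent (SGD) does not need this knowledge, since the same step size works in both cases. Accelerated methods are different. The RSAG method of Ghadimi and Lan \cite{GL} (Algorithm \ref{alg}) has a short step $\gamma_t$ and a long step $\theta_t$. For convex problems one takes $\theta_t$ of order $t\gamma_t$, which gives the optimal rate $\cO(1/T^2+\sigma/\sqrt T)$ under noise variance $\sigma^2$. For non-convex problems one takes $\theta_t\approx\gamma_t$, which gives the rates of SGD. Ghadimi and Lan \cite[Section 2.1]{GL} asked whether the first policy can be used regardless of convexity. Two of their reasons were that convexity of a black-box objective is usually unknown, and that many non-convex objectives are locally convex.

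Yu, Hong and Lin \cite{YHL} studied RSAG under two weak assumptions. The first is relaxed affine variance noise \cite{KR}, under which a stochastic gradient $g(x)$ obeys
\begin{align}\label{noise}
\|g(x)-\nabla f(x)\|^2\le A(f(x)-f^*)+B\|\nabla f(x)\|^2+C.
\end{align}
The second is generalized smoothness \cite{ZHSJ,ZJFW}.

\begin{definition}\label{def:smooth}
Given $L_0>0$ and $L_1\ge0$, a differentiable $f$ is $(L_0,L_1)$-smooth if
$\|\nabla f(x)-\nabla f(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|$ whenever $L_1\|x-y\|\le1$. When $L_1=0$ we call $f$ $L_0$-smooth.
\end{definition}

They proved high-probability bounds for the conservative policy, so their convex rates are not accelerated. They left two problems open: to improve the convex rate, and to analyze the aggressive policy, called RSAG (II), which was the fastest in their non-convex experiments.

We address these questions for step sizes chosen in advance. Our contributions are the following.
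\begin{enumerate}[(a)]
\item We give one policy for Algorithm \ref{alg}, with a uniformly distributed momentum parameter. Under \eqref{noise} and Definition \ref{def:smooth}, let $\ell=\log(3/\delta)$ and let the weights $\pi_t$ be proportional to $\theta_t$. With probability at least $1-\delta$,
\begin{enumerate}[(i)]
\item for every objective, the function values stay bounded and
\[\sum_{t=1}^T\pi_t\|\nabla f(\bx_t)\|^2\le\cO\left(\frac{(1+A+B)\ell}{T}+\sqrt{\frac{(A+C)\ell}{T}}\right);\]
\item if the objective is convex, the same run satisfies
\[\sum_{t=1}^T\pi_t(f(\bx_t)-f^*)\le\cO\left(\frac{(1+B)^2\ell^2}{T^2}+\frac{A\ell}{T}+\sqrt{\frac{C\ell}{T}}\right).\]
\end{enumerate}
\item The randomization is needed. RSAG (II) with any constant step size, and every accelerated deterministic policy with $\theta_t\ge\gamma_t\ge0$, diverges on a smooth coercive function of one variable.
\item We find the minimax price of not knowing convexity. Call a gradient method $\delta$-safe if, on every smooth objective, it more than quadruples the initial gap with probability at most $\delta$. For $\delta\le1/4$, the best worst-case convex rate of a $\delta$-safe method is
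\begin{align}\label{price}
\Theta\left(\frac{L_0R^2}{T^2}\min\left\{T,\log\frac1\delta\right\}\right).
\end{align}
This runs from Nesterov's rate at constant $\delta$ to the rate of gradient descent at $\delta=0$. The lower bound holds for all adaptive randomized methods that query only gradients.
\item Under generalized smoothness there is a price even at constant $\delta$. A safe method may need order $L_1R/\log(L_1R)$ queries to reduce the gap by a constant factor. The policy in (a) matches this up to the logarithm.
\end{enumerate}

Section \ref{sec:related} reviews earlier work, Section \ref{sec:prelim} defines the policy, and Section \ref{sec:main} states the theorems. Sections \ref{sec:stoch}--\ref{sec:lower} prove them. Two standard lemmas are in the appendix.

\paragraph{Notations}
We write $[T]=\{1,\dots,T\}$. The $\sigma$-field $\mathcal F_t$ is generated by all randomness before iteration $t$, and $\E_t=\E[\,\cdot\mid\mathcal F_t]$. The relation $a\lesssim b$ means $a\le Kb$ for an absolute constant $K$. A fraction with zero denominator is $+\infty$.

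\section{Discussions}\label{sec:related}
\paragraph{Accelerated Gradient Descent}
The convex rate $\cO(1/T^2)$ is due to Nesterov \cite{Nes}, and its stochastic version to Lan \cite{Lan}. For non-convex problems, \cite{GL} justified the aggressive policy when a proximal step keeps the iterates in a bounded set, and the resulting bound depends on the size of that set. The unified methods of \cite{LL,GLZ} compare exact function values, which are not available in \eqref{problem}. The stochastic non-convex analyses of \cite{KLC,YHL} use conservative steps. Saddle avoidance for momentum tending to one is proved in \cite{DGB}, where the global convergence result requires momentum at most $1/\sqrt2$.

\paragraph{Random Step Sizes}
A gradient at a random point of a segment gives an unbiased estimate of a difference of function values. We borrow this idea from non-smooth non-convex optimization \cite{CMO,ZC} and from the continuized Nesterov method \cite{Even}. The work closest to ours is that of Hermant et al.\ \cite{Her}. They show that the continuized method, with exact gradients and time-independent parameters, has an energy that decreases in expectation on smooth non-convex functions. They deduce an $\cO(\varepsilon^{-7/4})$ complexity when the Hessian is Lipschitz. Our energy has the same form as theirs.

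Two further ingredients are needed here. First, we use bounded random steps with a compensating weight, which leads to exponential concentration and to the sharp factor in \eqref{price}. Second, the optimal non-convex rate calls for a short step far larger than the usual convex analysis allows under noise. We handle it with an auxiliary averaged sequence, in the spirit of the schedule-free analysis of \cite{Def}. Our lower bounds use the classical device of building a function around prescribed gradients, as in \cite{CGT}. We know of no earlier bound of the type \eqref{price}.

\paragraph{Generalized Smoothness and Relaxed Affine Variance Noise}
For smooth convex problems, the term $(1+B)^2/T^2$ appears in \cite{VBS} and the term $A/T$ in \cite{IJLL}. Acceleration under generalized smoothness is studied in \cite{Van,Tyu,YL}, and high-probability stochastic results are given in \cite{DGLL,LDG,EG}. All these accelerated rates assume convexity. Several of them depend on $L_1$ more mildly than ours, or allow heavier tails. Table \ref{table} compares the results that concern a single policy.

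\begin{table}[h]
\centering\footnotesize
\renewcommand{\arraystretch}{1.7}
\caption{Guarantees of a single policy. Logarithms and the dependence on $B$ are omitted.}\label{table}
\begin{tabular}{|l|c|c|c|c|}\hline
Policy&Smoothness&Type&Non-convex&Convex\\\hline
Aggressive \cite{GL}&Lipschitz&$\E$&diverges (Thm \ref{thm:det})&$\frac1{T^2}+\sqrt{C/T}$\\\hline
Conservative, constant \cite{YHL}&generalized&w.h.p.&$\frac1T+\sqrt{(A+C)/T}$&$\frac1T+\sqrt{(A+C)/T}$\\\hline
Conservative, adaptive \cite{YHL}&generalized&w.h.p.&$\frac1T+\sqrt{(A+C)/T}$&$\frac1T+\sqrt{C/T}$\\\hline
Thms \ref{thm:nc}, \ref{thm:cvx}&generalized&w.h.p.&$\frac1T+\sqrt{(A+C)/T}$&$\frac1{T^2}+\frac AT+\sqrt{C/T}$\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}
All norms are Euclidean.

\paragraph{Assumptions}
\begin{enumerate}
\item \textbf{Lower bound:} $f^*=\inf f>-\infty$.
\item \textbf{Unbiased oracle:} $\E_z[\nabla f_z(x;z)]=\nabla f(x)$ for every $x$.
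\item \textbf{Relaxed affine variance:} there are $A,B,C\ge0$ such that, for every $x$, the vector $g(x)=\nabla f_z(x;z)$ satisfies \eqref{noise} almost surely.
\end{enumerate}

\begin{algorithm}[H]
\caption{RSAG \cite{GL}, in the notation of \cite{YHL}}\label{alg}
\begin{algorithmic}[1]
\Require $\tx_1=x_1$, momentum parameters $\alpha_t\in[0,1]$, step sizes $\theta_t,\gamma_t$.
\For{$t=1,\dots,T$}
\State $\bx_t=\alpha_tx_t+(1-\alpha_t)\tx_t$ and $g_t=\nabla f_z(\bx_t;z_t)$;
\State $x_{t+1}=x_t-\theta_tg_t$ and $\tx_{t+1}=\bx_t-\gamma_tg_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

RSAG (II) is the choice $\alpha_t=2/(t+1)$, $\gamma_t=\eta$, $\theta_t=(t+1)\eta$.

\paragraph{Random momentum}
Let $s_1,s_2,\dots$ be uniform on $[0,1]$, independent of each other and of the samples $z_t$. Put
\begin{align}\label{alpha}
a_t=\frac{16}{t+16},\qquad\alpha_t=s_ta_t,\qquad h_t=\frac{1-s_t}{1-\alpha_t}\in[1-s_t,1].
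\end{align}
Given constants $\gamma,\kappa>0$, our policy is
\begin{align}\label{policy}
\gamma_t=h_t\gamma,\qquad\theta_t=h_t\Theta_t,\qquad\Theta_t=\gamma+\kappa/a_t.
\end{align}
As in RSAG (II), $\alpha_t$ is of order $1/t$ and the long step grows linearly. All coefficients can be drawn before the run. We define the output weights $\pi_t=\theta_t/\sum_{k\le T}\theta_k$.

\section{Main Results}\label{sec:main}
We use the abbreviations $\bg_t=\nabla f(\bx_t)$, $\xi_t=g_t-\bg_t$, $\bD_t=f(\bx_t)-f^*$ and $\tD_t=f(\tx_t)-f^*$.

\subsection{Results of RSAG with Random Momentum}
Fix $\delta\in(0,1)$, a positive $\Delta\ge f(x_1)-f^*$, and any $R>0$. Set
\[\ell=\log(3/\delta),\qquad L=2L_0+10L_1^2\Delta,\qquad\rho=1+B,\qquad\cL=A+\rho L.\]
With a sufficiently small absolute constant $c>0$, let
\begin{align}\label{steps}
\gamma=c\min\left\{\frac1{\ell\cL},\sqrt{\frac{\Delta}{\ell LT(A\Delta+C)}}\right\},\quad
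\kappa=\min\left\{\frac{c\gamma}{\ell\rho},\frac{c\Delta}{\ell T(A\Delta+C)},\frac{R}{\sqrt{\ell CT^3}}\right\}.
\end{align}

\subsubsection*{Non-convex Optimization}
\begin{theorem}\label{thm:nc}
Let $f$ be $(L_0,L_1)$-smooth, let Assumptions 1--3 hold, and let $T\ge16\ell$. Run Algorithm \ref{alg} with \eqref{alpha}, \eqref{policy} and \eqref{steps}. With probability at least $1-2\delta/3$, we have $\bD_t\le4\Delta$ for all $t\in[T]$, and
\[\sum_{t=1}^T\pi_t\|\nabla f(\bx_t)\|^2\le\frac{128\Delta}{\gamma T}\lesssim\frac{\ell(A+(1+B)L)\Delta}{T}+\sqrt{\frac{\ell L\Delta(A\Delta+C)}{T}}.\]
\end{theorem}

For $L_1=0$ and fixed $\delta$, this is the rate of tuned SGD \cite{KR}. That rate is optimal under bounded variance \cite{Arj}. The bound has no factor $\log T$.

\subsubsection*{Convex Optimization}
\begin{theorem}\label{thm:cvx}
In the setting of Theorem \ref{thm:nc}, let $f$ also be convex with a minimizer $x^*$. With probability at least $1-\delta$, the conclusions of Theorem \ref{thm:nc} hold and
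\begin{align}\label{cvx1}
\sum_{t=1}^T\pi_t\bD_t\lesssim\frac{\|x_1-x^*\|^2}{T(\gamma+\kappa T)}+\ell C(\gamma+\kappa T).
\end{align}
If $\|x_1-x^*\|\le R$ and $\Delta\le2LR^2$, then on the same event
\begin{align}\label{cvx2}
f\Big(\sum_{t=1}^T\pi_t\bx_t\Big)-f^*\le\sum_{t=1}^T\pi_t\bD_t\lesssim\frac{\ell^2(1+B)^2LR^2}{T^2}+\frac{\ell AR^2}{T}+R\sqrt{\frac{\ell C}{T}}.
\end{align}
\end{theorem}

The condition $\Delta\le2LR^2$ follows from $\|x_1-x^*\|\le R$ when $\Delta=f(x_1)-f^*$. For $L_1=0$ and fixed $\delta$, the three terms of \eqref{cvx2} are those of \cite{VBS}, \cite{IJLL} and \cite{Lan}, whose methods are designed for convex problems. Both theorems use the same weights, so one iterate drawn from $\pi$ serves as the output in both cases.

\subsection{Results with Exact Gradients under the Smoothness Condition}
Without noise, the weight $h_t$ can be removed from the short step. This reduces the factor $\ell^2$ in \eqref{cvx2} to $\ell$.

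\begin{theorem}\label{thm:exact}
Let $f$ be $L_0$-smooth and bounded below, let $g_t=\nabla f(\bx_t)$, and let $0<\delta\le1/4$. Run Algorithm \ref{alg} indefinitely with \eqref{alpha} and
\[\gamma_t=\gamma=\frac1{L_0},\qquad\theta_t=\gamma+\frac{\kappa h_t}{a_t},\qquad\kappa=\frac{\gamma}{100\log(1/\delta)}.\]
\begin{enumerate}[(a)]
\item With probability at least $1-\delta$, we have $\tD_t\le2\tD_1$ for all $t$, and $\sum_{t=1}^\infty\|\bg_t\|^2\le16L_0\tD_1$.
\item If $f$ is convex with a minimizer $x^*$, then for every $T\ge1$,
\[\E[\tD_{T+1}]\lesssim\frac{L_0\|x_1-x^*\|^2}{T^2}\min\left\{T,\log\frac1\delta\right\}.\]
\item Let $x^\circ$ be a stationary point such that $f$ is convex in a neighborhood of it. Almost surely on the event $\{\tx_t\to x^\circ\}$, we have $f(\tx_t)-f(x^\circ)=\cO(1/t^2)$.
\end{enumerate}
\end{theorem}

Part (c) is the benefit from local convexity that motivated the question in \cite{GL}.

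\subsection{Lower Bounds}
A \emph{gradient method} receives $x_1,L_0,L_1,R,\Delta,T,\delta$, makes at most $T$ exact gradient queries, and returns a point $\hat x$. It may be adaptive and randomized, and its queries and output may be anywhere.

\begin{definition}
A gradient method is $\delta$-safe if, for every $\Delta>0$ and every $(L_0,L_1)$-smooth $f$ with $f(x_1)-f^*\le\Delta$, we have $\mathbb P(f(\hat x)-f^*>4\Delta)\le\delta$.
\end{definition}

Safety asks for no progress on non-convex problems, and it constrains only the output. By Theorems \ref{thm:nc} and \ref{thm:exact}, our two policies are safe when they return an iterate $\bx_t$ and $\tx_{T+1}$, respectively.

\begin{theorem}\label{thm:lower}
Let $0\le\delta\le1/4$, and suppose that one of the following holds:
\begin{enumerate}[(a)]
\item $\Delta=mL_0R^2/(1280T^2)$, where $m=\min\{T,\lfloor\log_2(1/\delta)\rfloor-1\}$;
\item $\Delta=L_0R/L_1$, $L_1R\ge16$ and $T\le L_1R/(64\log(L_1R))$.
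\end{enumerate}
Then there is a convex $L_0$-smooth $f:\mathbb R\to\mathbb R$, with $|x_1-x^*|=R$ and $f(x_1)-f^*\le\Delta$, on which every $\delta$-safe method has $f(\hat x)-f^*\ge\Delta/4$ with probability at least $1/2$.
\end{theorem}

\begin{remark}
(1) Since $m\ge\frac13\min\{T,\log(1/\delta)\}$, part (a) and Theorem \ref{thm:exact} prove \eqref{price} for the expected error. For $\delta=0$ the upper bound is given by gradient descent. The worst case is taken over all initial gaps, and the hard instance has an initial gap of the same order as the error. In particular, no safe deterministic gradient method has a worst-case convex rate better than $L_0R^2/T$. Running a convex and a non-convex method side by side does not avoid the bound, because one of the two outputs must still be chosen.

(2) In case (b), Theorem \ref{thm:cvx} with exact gradients gives an error $\cO(\Delta(\ell L_1R/T)^2)$. So the threshold is $L_1R$ up to a logarithm. When convexity is known, the method of \cite{Van} reduces the gap on this class by any fixed factor in $\cO((L_1R)^{2/3})$ iterations, each with a one-dimensional search.
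\end{remark}

The last theorem shows that deterministic policies also fail to find stationary points.

\begin{theorem}\label{thm:det}
Let $L_0>0$. Consider Algorithm \ref{alg} with exact gradients and fixed deterministic sequences $(\alpha_t,\theta_t,\gamma_t)_{t\ge1}$. Suppose that one of the following holds:
\begin{enumerate}[(i)]
\item $\theta_t\ge\gamma_t\ge0$, and $\bD_t=o(1/t)$ uniformly over convex $L_0$-smooth functions with $|x_1-x^*|\le1$;
\item $\alpha_t=2/(t+1)$, $\gamma_t=\eta\ge0$, and $\theta_t/t$ has a finite positive limit.
\end{enumerate}
Then there is a coercive $L_0$-smooth $f:\mathbb R\to\mathbb R$ such that $|f'(\bx_t)|=1$ for all $t$ and $f(\bx_t)\to\infty$.
\end{theorem}

Case (ii) contains Nesterov's method, the convex policy of \cite{GL} and RSAG (II), however small the constant step size is.

\section{Analysis of RSAG with Random Momentum}\label{sec:stoch}
Put $\varsigma=L\gamma^2+\kappa$. The choice \eqref{steps} gives
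\begin{align}\label{small}
\ell\gamma\cL\le c,\qquad\ell\rho\varsigma\le2c\gamma,\qquad\ell T\varsigma(A\Delta+C)\le2c\Delta.
\end{align}

\subsection{Non-convex Optimization}
We track the sum of the function value gap and a kinetic energy. The extrapolation from $\tx_t$ to $\bx_t$ may increase $f$. The weight $h_t$ is chosen so that, on average, the kinetic energy pays for this increase whatever the curvature is. The fluctuations around the average are then absorbed by the short step.

Define
\[e_t=x_t-\tx_t,\quad u_t=a_te_t,\quad H_t=\tD_t+\frac{\|u_t\|^2}{2\kappa},\quad H_t^+=\tD_{t+1}+\frac{a_t^2\|e_{t+1}\|^2}{2\kappa}\ge H_{t+1}.\]
Then $\bx_t=\tx_t+s_tu_t$ and $H_1\le\Delta$. Since $\theta_t-\gamma_t=\kappa h_t/a_t$, we have
\begin{align}\label{erec}
a_te_{t+1}=(1-\alpha_t)u_t-\kappa h_tg_t.
\end{align}
Squaring, and using $(1-\alpha_t)h_t=1-s_t$ and $h_t\le1$, gives
\begin{align}\label{kinetic}
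\frac{a_t^2\|e_{t+1}\|^2}{2\kappa}\le\frac{\|u_t\|^2}{2\kappa}-(1-s_t)\la g_t,u_t\ra+\frac\kappa2h_t\|g_t\|^2.
\end{align}

\begin{lemma}\label{lem:id}
Let $X_t=\bD_t-\tD_t-(1-s_t)\la\bg_t,u_t\ra$. For every continuously differentiable $f$,
\[\E_tX_t=0,\qquad|X_t|\le\|u_t\|\max_{s\in[0,1]}\|\nabla f(\tx_t+su_t)\|,\qquad\E_tX_t^2\le2\|u_t\|^2\,\E_t[(1-s_t)\|\bg_t\|^2].\]
\end{lemma}
\begin{proof}
With $\phi(s)=f(\tx_t+su_t)-f^*$, we have $X_t=\int_0^{s_t}\phi'-(1-s_t)\phi'(s_t)$. Fubini's theorem gives $\E_t\int_0^{s_t}\psi=\int_0^1(1-s)\psi(s)\,ds$ for continuous $\psi$. Taking $\psi=\phi'$ proves the first claim. Next, $X_t$ is an average of values $\pm\phi'$ with total weight one. This proves the second claim, and Jensen's inequality gives $X_t^2\le\int_0^{s_t}\phi'^2+(1-s_t)\phi'(s_t)^2$. Taking $\psi=\phi'^2$ proves the third.
\end{proof}

We use the following nonnegative $\mathcal F_t$-measurable quantities:
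\begin{gather*}
G_t^2=\E_t[h_t\|\bg_t\|^2],\qquad D_t=\E_t[h_t\bD_t],\qquad Q_t^2=\E_t[h_t\|g_t\|^2],\\
M_t^2=\cL H_t+C,\qquad b_t^2=\varsigma(H_t+\varsigma C).
\end{gather*}
The noise $\xi_t$ has mean zero given $\mathcal F_t$ and $s_t$. Hence
\begin{align}\label{Q}
Q_t^2=G_t^2+\E_t[h_t\|\xi_t\|^2]\le\rho G_t^2+AD_t+C.
\end{align}

\begin{lemma}\label{lem:step}
Suppose that $H_t\le2\Delta$. Then $\bD_t\le2H_t$ and $\|\bg_t\|+\|\xi_t\|\lesssim M_t$. Moreover,
\begin{align}\label{energy}
H_t^+\le H_t-\frac{\gamma_t}4\|\bg_t\|^2+Y_t,
\end{align}
where $Y_t$ satisfies
\[\E_tY_t=-\tfrac34\gamma G_t^2+\tfrac12\varsigma Q_t^2,\qquad|Y_t|\lesssim b_tM_t,\qquad\E_tY_t^2\lesssim b_t^2Q_t^2.\]
\end{lemma}
\begin{proof}
By \eqref{small}, $L\kappa\le1/4$, so $\|u_t\|^2\le4\kappa\Delta\le\Delta/L$. For every value of $s_t$, Lemma \ref{lem:smooth} gives
\[\bD_t\le2\tD_t+L\|u_t\|^2\le2H_t\le4\Delta,\qquad\|\bg_t\|^2\le4LH_t.\]
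With \eqref{noise}, this yields $\|\bg_t\|+\|\xi_t\|\lesssim M_t$. By \eqref{small}, $L\gamma^2M_t^2\lesssim c\Delta$. For small $c$ we may therefore apply Lemma \ref{lem:smooth} to the short step:
\[\tD_{t+1}\le\bD_t-\gamma h_t\la\bg_t,g_t\ra+\tfrac12L\gamma^2h_t\|g_t\|^2.\]
Add \eqref{kinetic} and use the definition of $X_t$. We obtain \eqref{energy} with
\[Y_t=X_t-(1-s_t)\la\xi_t,u_t\ra-\gamma h_t\la\bg_t,\xi_t\ra-\tfrac34\gamma h_t\|\bg_t\|^2+\tfrac12\varsigma h_t\|g_t\|^2.\]
The first three terms have conditional mean zero. Since $\varsigma\cL\le1$, each of $\|u_t\|$, $\gamma\|\bg_t\|$ and $\varsigma\|g_t\|$ is $\lesssim b_t$. Hence $|Y_t-X_t|\lesssim b_th_t(\|\bg_t\|+\|\xi_t\|)$. The remaining bounds follow from Lemma \ref{lem:id} and the equality in \eqref{Q}.
\end{proof}

\begin{proposition}\label{prop:nc}
With probability at least $1-e^{-\ell}$,
\[H_{l+1}+\frac14\sum_{t=1}^l\gamma_t\|\bg_t\|^2\le2\Delta\qquad\text{for all }l\in[T].\]
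\end{proposition}
\begin{proof}
Let $\tau$ be the first $t\in[T]$ with $H_t>2\Delta$, or $T+1$ if there is none. Set $\lambda=2\ell/\Delta$ and consider $t<\tau$. By \eqref{small} and $T\ge\ell$,
\[b_t^2\lesssim\varsigma\Delta,\qquad\lambda^2b_t^2M_t^2\lesssim\ell^2\varsigma(\cL+C/\Delta)\lesssim1.\]
Thus $\lambda|Y_t|\lesssim1$. Lemma \ref{lem:conc}(a), Lemma \ref{lem:step} and \eqref{Q} give an absolute constant $K$ such that
\[\frac1\lambda\log\E_te^{\lambda Y_t}\le-\frac34\gamma G_t^2+K\ell\varsigma(\rho G_t^2+4A\Delta+C)\le\frac{\Delta}{2T}.\]
The last step uses \eqref{small} with $c$ small. By Lemma \ref{lem:conc}(b), with probability at least $1-e^{-\ell}$, we have $\sum_{t\le l}Y_t\le\Delta$ for all $l<\tau$. Summing \eqref{energy} proves the claim for these $l$. Taking $l=\tau-1$ gives $H_\tau\le2\Delta$, so $\tau=T+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nc}]
By Hoeffding's inequality, $\sum_{T/2<t\le T}(1-s_t)\ge T/8$ with probability at least $1-e^{-T/16}\ge1-e^{-\ell}$. Since $\Theta_t\ge\Theta_T/2$ for these $t$, on this event
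\begin{align}\label{weights}
\sum_{t=1}^T\theta_t\ge\frac{T\Theta_T}{16},\qquad\pi_t\le\frac{16\gamma_t}{\gamma T}.
\end{align}
Combine this with Proposition \ref{prop:nc} and the bound $\bD_t\le2H_t$.
\end{proof}

\subsection{Convex Optimization}
The usual accelerated potential gives $f(\tx_t)$ a weight of order $\kappa t^2$. The noise in the short step then contributes $L\gamma^2CT$ to the final error. Under \eqref{steps} this does not tend to zero. We therefore put that weight on an auxiliary point $w_t$, whose update does not involve the current gradient. A multiple of $H_t$ is added to control the gradient-dependent fluctuations.

Let $K_1\ge4$ be an absolute constant, to be fixed below, and set $P=K_1\ell\rho$. We take $c\le1/(10K_1)$, so that
\begin{align}\label{P}
P\varsigma\le\gamma/5,\qquad\gamma/\kappa\ge5P\ge17.
\end{align}
Until $K_1$ is fixed, the constants hidden in $\lesssim$ do not depend on it. Define
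\[\nu_t=\frac{\gamma a_t}\kappa,\quad w_t=\tx_t-\nu_{t-1}e_t,\quad W_t=f(w_t)-f^*,\quad q_t=\frac\kappa{a_t^2}+\frac\gamma{2a_t},\quad v_t=2\E_t[(1-s_t)\la\bg_t,e_t\ra].\]

\begin{lemma}\label{lem:w}
The point $w_t$ lies in the convex hull of $\tx_1,\dots,\tx_t$, and $\tx_t$ lies in the convex hull of $x_1,\dots,x_t$. Moreover, $\tD_t\le2D_t+W_t$ and
\begin{align}\label{wstep}
q_tW_{t+1}-q_{t-1}W_t\le\frac{\Theta_t}8W_t+\zeta_t\Big(\frac{\Theta_t}2v_t+\omega_t(2D_t-W_t)\Big).
\end{align}
Here $\zeta_t\in[0,2]$ has $\E_t\zeta_t=1$, and $\omega_t\in[\frac9{40}\Theta_t,\frac5{16}\Theta_t]$ is deterministic.
\end{lemma}
\begin{proof}
By \eqref{erec}, the terms in $g_t$ cancel in $w_{t+1}=\tx_{t+1}-\nu_te_{t+1}$. What remains is
\[w_{t+1}=w_t+\epsilon_te_t,\qquad\epsilon_t=\nu_{t-1}-\nu_t+\alpha_t(1+\nu_t).\]
Since $1-a_t\ge1/17\ge\kappa/\gamma$, we have $a_t(1+\nu_t)\le\nu_t$, and so $0\le\epsilon_t\le\nu_{t-1}$. Thus $w_{t+1}$ lies on the segment $[w_t,\tx_t]$. Also $\tx_t\in[w_t,x_t]$ and $w_1=x_1$. The claims on convex hulls follow by induction.

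Let $\sigma_t=(\tD_t-W_t)/\nu_{t-1}$. Convexity along the line through $w_t,\tx_t,\bx_t$ gives
\[W_{t+1}\le W_t+\epsilon_t\sigma_t,\qquad\sigma_t\le\la\bg_t,e_t\ra,\qquad\bD_t\ge\tD_t+s_ta_t\sigma_t.\]
Multiply the last two inequalities by $2(1-s_t)$ and take expectations. Since $h_t\ge1-s_t$ and $\bD_t\ge0$,
\begin{align}\label{slopes}
\sigma_t\le v_t,\qquad2D_t\ge\tD_t+\frac{a_t}3\sigma_t=W_t+\Big(\nu_{t-1}+\frac{a_t}3\Big)\sigma_t.
\end{align}
As $\sigma_t\ge-W_t/\nu_{t-1}$ and $a_t\le\nu_{t-1}$, this implies $\tD_t\le2D_t+W_t$.

We have $q_t=\kappa(1+\nu_t/2)/a_t^2$, $\Theta_t=\kappa(1+\nu_t)/a_t$ and $\nu_{t-1}-\nu_t=a_t\nu_{t-1}/16$. Therefore
\[q_t\E_t\epsilon_t=\frac{\Theta_t}2+\frac{\Theta_t}4\nu_t+\frac{q_ta_t}{16}\nu_{t-1}=\frac{\Theta_t}2+\omega_t\Big(\nu_{t-1}+\frac{a_t}3\Big),\]
where the last equality defines $\omega_t$. The upper bound on $\omega_t$ follows from $q_ta_t\le\Theta_t$. The lower bound follows from $\nu_{t-1}+a_t/3\le(\frac{17}{16}+\frac1{51})\nu_t\le\frac{10}9\nu_t$. Finally, $q_t-q_{t-1}\le\Theta_t/8$. Setting $\zeta_t=\epsilon_t/\E_t\epsilon_t$ and bounding $q_t\epsilon_t\sigma_t$ by \eqref{slopes} proves \eqref{wstep}.
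\end{proof}

With $p_t=P\Theta_t^2/\gamma$, define
\[\Psi_t=\frac12\|x_t-x^*\|^2+q_{t-1}W_t+p_{t-1}\tD_t+p_t\frac{\|u_t\|^2}{2\kappa},\qquad\bP=2\Psi_1+2K_1\ell TC\Theta_T^2.\]
If $\bP=0$, the iterates never leave $x^*$. So we assume $\bP>0$.

\begin{proposition}\label{prop:cvx}
Outside an event of probability at most $e^{-\ell}$, the conclusion of Proposition \ref{prop:nc} implies $\sum_{t=1}^T\theta_t\bD_t\le8\bP$.
\end{proposition}
\begin{proof}
Let $\tau$ be the first $t\in[T]$ with $H_t>2\Delta$ or $\Psi_t>\bP$, or $T+1$ if there is none. Consider $t<\tau$.

\emph{One-step inequality.} The sequence $a_t\Theta_t$ decreases, so $p_{t+1}a_{t+1}^2\le p_ta_t^2$. Hence the sum of the last two terms of $\Psi_t$ increases by at most $(p_t-p_{t-1})\tD_t+p_t(H_t^+-H_t)$. By \eqref{P},
\[p_t-p_{t-1}\le\frac{P\kappa}{8\gamma}\Theta_t\le\frac{\Theta_t}{40}.\]
Expand $\|x_{t+1}-x^*\|^2$ and apply Lemmas \ref{lem:step} and \ref{lem:w}. This gives
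\begin{align}\label{psistep}
\Psi_{t+1}+\tfrac18\theta_t\bD_t\le\Psi_t+U_t,\qquad U_t=U_t'+U_t'',
\end{align}
where
\begin{align*}
U_t'&=-\Theta_th_t\la g_t,x_t-x^*\ra+\tfrac12\Theta_t^2h_t\|g_t\|^2+\tfrac12\zeta_t\Theta_tv_t+p_tY_t,\\
U_t''&=\zeta_t\omega_t(2D_t-W_t)+\tfrac18\Theta_t(W_t+h_t\bD_t)+\tfrac1{20}\Theta_t(D_t+W_t).
\end{align*}

\emph{Mean.} We have $h_t(x_t-\bx_t)=(1-s_t)e_t$, so convexity gives $\E_t[h_t\la g_t,x_t-x^*\ra]\ge D_t+v_t/2$. Using $p_t\varsigma\le\Theta_t^2$ and the range of $\omega_t$, we get
\begin{align}\label{mean}
\E_tU_t\le-\tfrac1{20}\Theta_t(D_t+W_t)-\tfrac34P\Theta_t^2G_t^2+\Theta_t^2Q_t^2.
\end{align}

\emph{Term $U_t'$.} Since $\Psi_k\le\bP$ for all $k\le t$, Lemma \ref{lem:w} gives $\|x_t-x^*\|^2+\|e_t\|^2\lesssim\bP$. In particular $v_t^2\lesssim\bP G_t^2$. Since $p_t\le2p_{t-1}$, we also have $p_tH_t\le2\bP$. Therefore
\[\Theta_t^2M_t^2\le\frac{2\gamma\cL}{P}\bP+\frac{\bP}{\ell T}\lesssim\frac{\bP}{\ell^2},\qquad p_t^2b_t^2\le2\Theta_t^2\bP+\Theta_t^4C\lesssim\Theta_t^2\bP.\]
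With Lemma \ref{lem:step}, these bounds yield
\begin{align}\label{U1}
|U_t'|\lesssim\bP/\ell,\qquad\E_t(U_t')^2\lesssim\bP\Theta_t^2Q_t^2.
\end{align}

\emph{Term $U_t''$.} We have $\Theta_t\bD_t\le2\Theta_tH_t\le4\bP/P$, and the same bound holds for $\Theta_tD_t$. We claim that $\Theta_tW_t\lesssim\bP/P$ as well. For $t\ge P$, this follows from $q_{t-1}\ge t\Theta_t/64$. For $t<P$, \eqref{P} gives $\Theta_t\le3\gamma$, and Lemma \ref{lem:w} gives $W_t\le\max_{k\le t}\tD_k\le\bP/(P\gamma)$. Since also $\E_t|U_t''|\lesssim\Theta_t(D_t+W_t)$,
\begin{align}\label{U2}
|U_t''|\lesssim\bP/P,\qquad\E_t(U_t'')^2\lesssim\frac{\bP}{P}\Theta_t(D_t+W_t).
\end{align}

\emph{Concentration.} Let $\lambda=2\ell/\bP$, so that $\lambda|U_t|\lesssim1$. Combine Lemma \ref{lem:conc}(a) with \eqref{Q} and \eqref{mean}--\eqref{U2}. For an absolute constant $K$ that does not depend on $K_1$,
\begin{align*}
\frac1\lambda\log\E_te^{\lambda U_t}\le{}&-\Big(\frac1{20}-\frac K{K_1}\Big)\Theta_t(D_t+W_t)-\frac34K_1\ell\rho\Theta_t^2G_t^2\\
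&+K\ell\Theta_t^2(\rho G_t^2+AD_t+C).
\end{align*}
Fix $K_1=\max\{4,40K\}$. By \eqref{small}, $\ell\Theta_TA\lesssim c$, so we may take $c$ small enough that $K\ell\Theta_TA\le1/40$. The right side is then at most $K_1\ell\Theta_T^2C$. By Lemma \ref{lem:conc}(b) and \eqref{psistep}, with probability at least $1-e^{-\ell}$,
\[\Psi_{l+1}+\frac18\sum_{t=1}^l\theta_t\bD_t\le\Psi_1+K_1\ell TC\Theta_T^2+\frac{\bP}2=\bP\qquad\text{for all }l<\tau.\]
In particular $\Psi_\tau\le\bP$. If the conclusion of Proposition \ref{prop:nc} also holds, then $H_\tau\le2\Delta$, and so $\tau=T+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cvx}]
Convexity and Lemma \ref{lem:smooth} give $\tD_1\le(2L\tD_1)^{1/2}\|x_1-x^*\|$, that is, $\tD_1\le2L\|x_1-x^*\|^2$. Since $q_0+p_0\lesssim\ell\rho\gamma\le1/L$, we get $\Psi_1\lesssim\|x_1-x^*\|^2$. The number $\Theta_T$ is within constant factors of $\gamma+\kappa T$. Proposition \ref{prop:cvx} and \eqref{weights} now prove \eqref{cvx1}. The three exceptional events have total probability at most $\delta$.

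We turn to \eqref{cvx2}, whose first inequality is Jensen's. On our event, $\sum_t\pi_t\bD_t\le4\Delta\le8LR^2$, which settles the case $T<\ell\rho$. Let $T\ge\ell\rho$ and $N=A+C/\Delta$. By \eqref{steps}, $\ell C(\gamma+\kappa T)\lesssim R\sqrt{\ell C/T}$, and
\[\frac1{\kappa T^2}\lesssim\frac{\ell^2\rho^2L}{T^2}+\frac{\ell N}T+\frac{\ell^2\rho A}{T^2}+\sqrt{\frac{\ell^2\rho^2L}{T^2}\cdot\frac{\ell N}T}+\frac1R\sqrt{\frac{\ell C}T}.\]
The third and fourth terms are dominated by the first two. This gives \eqref{cvx2} with an extra term $\ell CR^2/(\Delta T)$. That term may be replaced by its minimum with $4\Delta$, which is at most $2R\sqrt{\ell C/T}$.
\end{proof}

\section{Analysis with Exact Gradients under the Smoothness Condition}\label{sec:exact}
The short step now gives descent for every value of $s_t$. This lets us control $X_t$ even when it is too large for Lemma \ref{lem:conc}(a). The difference $\theta_t-\gamma_t$ is unchanged, so \eqref{kinetic} and Lemma \ref{lem:id} still apply.

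\begin{proof}[Proof of Theorem \ref{thm:exact}]
(a) We may assume $\tD_1>0$. Smoothness gives $\tD_{t+1}\le\bD_t-\frac\gamma2\|\bg_t\|^2$. With \eqref{kinetic},
\begin{align}\label{exactenergy}
H_{t+1}\le H_t+X_t-\frac\gamma4\|\bg_t\|^2.
\end{align}
Let $U_t=X_t-\frac\gamma8\|\bg_t\|^2$ and $\lambda=\log(1/\delta)/\tD_1$. Suppose that $H_t\le2\tD_1$, so that $\lambda\|u_t\|^2\le\gamma/25$. We show that $\E_te^{\lambda U_t}\le1$. Put $\Gamma=\max_{s\in[0,1]}\|\nabla f(\tx_t+su_t)\|$.

\emph{Case 1: $\Gamma\ge2L_0\|u_t\|$.} Then $\|\bg_t\|\ge\Gamma/2$ for every $s_t$. By Lemma \ref{lem:id} and Hoeffding's lemma,
\[\log\E_te^{\lambda U_t}\le\tfrac12\lambda^2\|u_t\|^2\Gamma^2-\tfrac1{32}\lambda\gamma\Gamma^2\le0.\]

\emph{Case 2: $\Gamma<2L_0\|u_t\|$.} Then $|U_t|\le|X_t|+\frac14\|u_t\|\|\bg_t\|$. Lemma \ref{lem:id} gives $\lambda|U_t|\le1/10$ and $\E_tU_t^2\le3\|u_t\|^2\E_t\|\bg_t\|^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
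\[\E_te^{\lambda U_t}\le1+\lambda\gamma\big(\tfrac3{25}-\tfrac18\big)\E_t\|\bg_t\|^2\le1.\]

Apply Lemma \ref{lem:conc}(b) with $b=0$ and $\ell=\log(1/\delta)$, stopping at the first $t$ with $H_t>2\tD_1$. As in Proposition \ref{prop:nc}, with probability at least $1-\delta$ we get $H_{l+1}+\frac\gamma8\sum_{t\le l}\|\bg_t\|^2\le2\tD_1$ for all $l$.

(b) The function $\phi(s)=f(\tx_t+su_t)-f^*$ is convex and nonnegative. Write $\overline\phi=\int_0^1\phi$, and let $J=\frac12(\phi(0)+\phi(1))-\overline\phi\ge0$ be the area between $\phi$ and its chord. Integration by parts and comparison with the chord give
\[\int_0^1(1-s)\phi'=\overline\phi-\phi(0),\qquad\int_0^1(2s-1)\phi'=2J,\qquad\int_0^1(1-s)\phi\ge\frac{\phi(0)}3-J.\]
Let $r_t=\kappa/a_t^2+2\gamma/a_t$. By convexity, $\la\bg_t,x_t-x^*\ra\ge\phi(s_t)+\frac{1-\alpha_t}{a_t}\phi'(s_t)$. A direct computation gives
\[\theta_t\frac{1-\alpha_t}{a_t}=(r_t-\gamma)(1-s_t)+\frac{\gamma(1-a_t)}{a_t}(2s_t-1).\]
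Since $\theta_t\ge\gamma+\kappa(1-s_t)/a_t$, we obtain
\begin{align*}
\E_t[\theta_t\la\bg_t,x_t-x^*\ra]&\ge r_t\overline\phi-\Big(r_t-\gamma-\frac\kappa{3a_t}\Big)\phi(0)+\frac{2\gamma(1-a_t)-\kappa}{a_t}J\\
&\ge r_t\overline\phi-r_{t-1}\tD_t.
\end{align*}
The last step uses $\kappa\le2\gamma/17$ and $r_t-r_{t-1}\le(\gamma+\kappa/a_t)/8$. Moreover $\theta_t^2\le\gamma r_t$, so
\[r_t\tD_{t+1}+\tfrac12\theta_t^2\|\bg_t\|^2\le r_t\phi(s_t).\]
Expanding $\|x_{t+1}-x^*\|^2$ now shows that $V_t=\frac12\|x_t-x^*\|^2+r_{t-1}\tD_t$ is a supermartingale. Finally, $V_1\le2\|x_1-x^*\|^2$ and $r_T\ge\kappa T^2/256+\gamma T/8$.

(c) Taking expectations in \eqref{exactenergy} shows that $\sum_t\|\bg_t\|^2<\infty$ almost surely. On the event $\{\tx_t\to x^\circ\}$, we thus have $s_tu_t=\tx_{t+1}-\tx_t+\gamma\bg_t\to0$. Since $s_t$ is independent of $\mathcal F_t$, the conditional Borel--Cantelli lemma gives $u_t\to0$ almost surely on this event.

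Let $f$ be convex on the closed ball of radius $2\varepsilon$ around $x^\circ$. Suppose that $\tx_t$ and $\tx_t+u_t$ lie within $\varepsilon$ of $x^\circ$. Then $\tx_{t+1}$ lies within $2\varepsilon$, and the one-step argument of (b) applies with $x^\circ,f(x^\circ)$ in place of $x^*,f^*$. For each $k$, on the event that this condition holds at time $k$, start $V_t$ at time $k$ and stop it when the condition first fails. This is a nonnegative supermartingale, so it is almost surely bounded. On our event, it is never stopped for some $k$. Since $r_t\ge\kappa t^2/256$, the claim follows.
\end{proof}

\section{Analysis of the Lower Bounds}\label{sec:lower}
An accelerated method must travel far on a gentle slope, so it leaves long intervals unqueried. A non-convex function can climb inside these intervals without being noticed.

Take $x_1=0$. For $0<g\le L_0R/8$, define $f_g$ by $f_g(R)=0$ and $f_g'(x)=\max\{-g,\frac{L_0}2(x-R)\}$. This function is convex and $L_0$-smooth, with minimizer $R$. It satisfies
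\begin{align}\label{huber}
f_g(0)<gR,\qquad f_g'(x)=-g\ \text{ and }\ f_g(x)\ge gR/4\quad\text{for }x\le R/2.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $g=\Delta/R$, which is at most $L_0R/8$ in both cases. The convex instance is $f_g$. Divide $[0,R/2]$ into $4T$ cells of width $w=R/(8T)$. For $x\in[0,w]$ put $d(x)=\min\{x,w-x\}$, and define a bump $\beta$ as follows.

In case (a), let $\beta=L_0d$. Then $m\int\beta=mL_0w^2/4=5\Delta$.

In case (b), let $m=1$ and $\beta=\frac{L_0}{L_1}(e^{L_1d/4}-1)$. With $y=L_1w/8\ge\log(L_1R)\ge\log16$,
\[\int\beta=\frac{8L_0}{L_1^2}(e^y-1-y)\ge\frac{5L_0}{L_1^2}e^y\ge5\Delta.\]

For a set $S$ of $m$ cells, obtain $F_S'$ from $f_g'$ by adding a translate of $\beta$ on each cell of $S$, and set $F_S(0)=f_g(0)$. In case (a), $F_S$ is $L_0$-smooth. In case (b), $\beta\le|F_S'|+L_0/L_1$ on the chosen cells, so $|F_S''|\le\frac12(L_0+L_1|F_S'|)$ almost everywhere. Gr\"onwall's inequality and the bound $e^{r/2}-1\le r$ on $[0,1]$ then show that $F_S$ is $(L_0,L_1)$-smooth.

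Since $F_S\ge f_g\ge0$, the initial gap of $F_S$ is less than $\Delta$. For $x>R/2$,
\[F_S(x)-\inf F_S\ge5\Delta-F_S(0)>4\Delta.\]

Suppose that a $\delta$-safe method, run on $f_g$, returns $\hat x>R/2$ with probability greater than $1/2$. Fix its random seed. Its queries meet the interiors of at most $T$ cells. Draw the $m\le T$ cells of $S$ uniformly without replacement. Given that the earlier draws avoid the queried cells, each draw does so with probability at least $1/2$. Hence all draws avoid them with probability at least $2^{-m}$. In that case the runs on $f_g$ and $F_S$ coincide.

Averaging over the seed, we find a fixed $S$ such that the output on $F_S$ has gap above $4\Delta$ with probability greater than $2^{-m-1}\ge\delta$. This contradicts safety. Hence $\hat x\le R/2$ with probability at least $1/2$, and \eqref{huber} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
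Let $y_t$ be the query points when every gradient equals $-1$. They satisfy
\[y_{t+1}-y_t=\gamma_t+\alpha_{t+1}e_{t+1},\qquad e_{t+1}=(1-\alpha_t)e_t+\theta_t-\gamma_t,\qquad y_1=e_1=0.\]
We first show that $y_t/t\to\infty$.

In case (i), $y_t$ is nondecreasing. Fix $t$, and take $R=1$ and $g=\min\{L_0/8,1/(2y_t)\}$. By linearity, the first $t$ queries on $f_g$ are $gy_k\le1/2$. So $\bD_t\ge g/4$ by \eqref{huber}, and the assumed rate forces $y_t/t\to\infty$.

In case (ii), $t(t+1)e_{t+1}=\sum_{k\le t}k(k+1)(\theta_k-\eta)$ grows like $t^4$. Hence $y_{t+1}-y_t\to\infty$.

List the distinct values of $y_t$ as $y'_1<y'_2<\cdots$. Since $y'_k\ge\min_{t\ge k}y_t$, we also have $y'_k/k\to\infty$. Define $f'(x)=-1$ for $x\le y'_1$, and
\[f'(x)=-1+L_0\min_k|x-y'_k|\qquad\text{for }x\ge y_1'.\]
Then $f$ is $L_0$-smooth and $f'(y_t)=-1$, so $\bx_t=y_t$ for all $t$. Across a gap of width $w$, the value of $f$ changes by $L_0w^2/4-w$. With $Z_k=y'_{k+1}-y'_1$, the Cauchy--Schwarz inequality gives
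\[f(y'_{k+1})-f(y'_1)\ge Z_k\Big(\frac{L_0Z_k}{4k}-1\Big)\to\infty.\]
Inside a gap, $f(y'_k+r)\ge f(y'_k)+L_0r^2/4-r\ge f(y'_k)-1/L_0$. Thus $f$ is coercive and $f(\bx_t)\to\infty$.
\end{proof}

\section{Conclusion}
With a random momentum parameter, one run of RSAG has the rate of SGD on non-convex problems and the accelerated rate on convex ones, under generalized smoothness and relaxed affine variance noise. The deterministic aggressive policy cannot do this. For exact gradients and smooth objectives, safety at confidence $1-\delta$ costs a factor of order $\min\{T,\log(1/\delta)\}$ in the worst-case convex rate, and this is sharp.

Three questions remain. The step sizes \eqref{steps} use the problem parameters, and we do not treat an adaptive version. The first term of \eqref{cvx2} has $\ell^2$ where the lower bound has $\ell$. That term also contains $L_1^2\Delta$, and we show a dependence on $L_1$ to be necessary only for the first constant-factor reduction of the gap.

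\appendix
\section{Complementary Lemmas}
\begin{lemma}\label{lem:smooth}
Let $f$ be $(L_0,L_1)$-smooth and $L=2L_0+10L_1^2\Delta$. Suppose that $f(x)-f^*\le4\Delta$ and $\|y-x\|^2\le\Delta/L$. Then $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$, and
\[f(y)-f^*\le f(x)-f^*+\la\nabla f(x),y-x\ra+\frac L2\|y-x\|^2\le2(f(x)-f^*)+L\|y-x\|^2.\]
\end{lemma}
\begin{proof}
Write $\Gamma=\|\nabla f(x)\|$ and $L_x=L_0+L_1\Gamma$. Integrating Definition \ref{def:smooth} along a segment gives the first displayed inequality with $L_x$ in place of $L$, whenever $L_1\|y-x\|\le1$. Applying it to $y=x-\nabla f(x)/L_x$ gives $\Gamma^2\le2L_x(f(x)-f^*)$. Hence $\Gamma\le8L_1\Delta+\sqrt{8L_0\Delta}$, and so $L_x\le L$. Since $L_1^2\Delta/L\le1$, the first two claims follow. The last one follows from Young's inequality.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $U_t$ be $\mathcal F_{t+1}$-measurable, and let $\lambda,\ell>0$ and $b\ge0$.
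\begin{enumerate}[(a)]
\item If $\lambda|U_t|\le K_0$, then $\lambda^{-1}\log\E_te^{\lambda U_t}\le\E_tU_t+e^{K_0}\lambda\E_tU_t^2$.
\item Let $\tau$ be a stopping time for $(\mathcal F_t)$, and suppose that $\E_te^{\lambda U_t}\le e^{\lambda b}$ on $\{t<\tau\}$. With probability at least $1-e^{-\ell}$, we have $\sum_{t\le l}U_t\le lb+\ell/\lambda$ for all $l<\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use $e^x\le1+x+e^{K_0}x^2$ for $|x|\le K_0$, and then $\log(1+y)\le y$. For (b), the process $\exp\big(\lambda\sum_{t\le l,\,t<\tau}(U_t-b)\big)$ is a nonnegative supermartingale that starts at one. By Ville's inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.
\end{proof}

\end{document}
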